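# Exact Memory Limits for One-Pass Recovery of Supervised Low-Rank Structure in Ultra-High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOLAR method of Das et al. (2026) recovers latent factor scores from an $n\times p$ methylation matrix and an outcome, keeping the whole matrix in memory. We determine how far this memory can be reduced when the samples are read once, one at a time. We work in the same Gaussian model with known rank and noise levels, $p/n\to\infty$ and $\log p=o(n)$. The singular values are comparable, separated and known to first order, with $(np)^{1/4}\ll d_j\lesssim(np)^{1/2}$. For every fixed $b>0$ we find the first-order minimax risk for the score subspace over all algorithms that use $b$ bits per matrix entry. If the outcome has bounded signal-to-noise ratio, SOLAR attains the unconstrained optimum, and the memory limit multiplies that risk by exactly $1/(1-4^{-b})$. Hence $o(np)$ bits cannot preserve even the rate. For Haar-distributed scores the factor solves an explicit convex program, and it grows logarithmically as $b\to0$ when $d_j^2=O(p)$. Both results extend to outcomes of any strength, and a second pass removes the loss. The matching algorithms use a free random seed and are not computationally efficient.

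## 1 Introduction

A methylation array measures close to a million CpG sites on one sample, and a cohort may contain about a thousand samples. Latent factor analysis summarizes each sample by a few scores. Das et al. (2026) propose SOLAR for this purpose, study its consistency, and identify memory as a main practical obstacle. Their implementation holds the matrix in single precision, at 32 bits per entry, and their largest experiments use a 494 GB node. The scores are only $nq$ numbers for rank $q$, so one might hope to need a vanishing fraction of this storage.

Earlier work on streaming principal components supports that hope for the *loadings*. Mitliagkas et al. (2013) estimate them with $O(qp)$ stored numbers, Dasgupta et al. (2025) treat low-precision arithmetic, and Price and Xun (2024) give space bounds for adversarial streams. Other memory lower bounds concern relative Frobenius error on arbitrary inputs (Clarkson and Woodruff, 2009; Boutsidis et al., 2016) or detection of planted structure (Garg et al., 2026). The *scores* are different, because the score of an early sample depends on its inner products with samples that have not yet arrived. Their minimax rate without a memory limit is due to Cai and Zhang (2018). Closest to our problem, Lebeau et al. (2022) analyze sliding-window spectral clustering, and Liao et al. (2021) analyze quantized spectral clustering. Both study particular procedures. We know of no earlier sharp bound for score recovery over all one-pass algorithms.

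We prove such a bound, with its exact constant, for worst-case scores and for the Haar prior used by SOLAR. The main step is a finite-sample inequality. It subtracts from the Fisher information about a sample one term for each later time, proportional to how much of that sample the algorithm has forgotten by then. A matching algorithm stores each sample in layers and deletes layers as the stream proceeds.

Several ingredients are borrowed. Combining the Fisher information of a quantized message with the van Trees inequality (Gill and Levit, 1995) follows Barnes et al. (2020). The quantity $4^{-b}$ is the Gaussian distortion-rate function, which also governs one-sided quantization of inner products (Ordentlich and Polyanskiy, 2024). Our code uses successive refinement (Equitz and Cover, 1991), the linear scheme of Schalkwijk and Kailath (1966), and channel simulation by rejection sampling (Harsha et al., 2010).

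Section 2 formulates the problem, Section 3 constructs the estimator, and Section 4 states the results. Section 5 evaluates them at array scale, and Section 6 discusses their limits. The Supplementary Material contains all proofs.

## 2 Factor Recovery with Limited Memory

After scaling the known noise variance of $X$ to one, the model of Das et al. (2026) is
$$X=HDV^\top+E,\qquad w=H\beta+\varepsilon .$$
Here $H\in\mathbb R^{n\times q}$ and $V\in\mathbb R^{p\times q}$ have orthonormal columns and $D$ is diagonal. The noise entries are independent, with $E_{ij}\sim N(0,1)$ and $\varepsilon_i\sim N(0,\tau^2)$. Write $x_1,\dots,x_n$ for the rows of $X$ and $P=HH^\top$.

A *one-pass algorithm with $b$ bits per entry* has states
$$M_i=\varphi_i(M_{i-1},x_i,w,\omega)\in\{0,1\}^{\lfloor bnp\rfloor},$$
where $M_0$ is fixed, $\omega$ is an independent random seed, and the $\varphi_i$ are arbitrary measurable maps. The outcome, the seed and the computation within a step are free. The output is a rank-$q$ orthogonal projector $\hat P$ determined by $(M_n,w,\omega)$. The loss is
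$$\mathcal L=\|(I-\hat P)H\|_F^2=\tfrac12\|\hat P-P\|_F^2,$$
which is half the squared $H$-projector error of Das et al.

Fix nominal values $d_1>\dots>d_q$ and $\beta^\circ$, and put $\alpha_n=(\log p/n)^{1/4}$. The parameter class consists of all $(H,V,D,\beta)$ with
$$|D_{jj}/d_j-1|\le\alpha_n\ \text{ for all } j,\qquad \|\beta-\beta^\circ\|\le\alpha_n\|\beta^\circ\|.$$
Algorithms may use the nominal values and $\tau$. Let $\mathcal R_n(b)$ be the minimax value of $\mathbb E\mathcal L$ over this class. Let $\mathcal R_n^{\rm Haar}(b)$ be the minimax value when $H$ is Haar distributed and the supremum is over $(V,D,\beta)$. The value $b=\infty$ allows all estimators.

We ask three questions.

1. Can SOLAR's accuracy be improved when memory is unlimited?
2. How much accuracy must be lost with $b$ bits per entry?
3. Do an informative outcome, randomly oriented scores or a second pass prevent the loss?

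The answers involve
$$r_j=\frac{n(p+d_j^2)}{d_j^4},\qquad r=\sum_{j=1}^q r_j,\qquad B=\frac{\beta^\circ\beta^{\circ\top}}{n\tau^2},\qquad F_j(t)=\frac{t(p+d_j^2)}{p+td_j^2},$$
and the function
$$\Phi(\pi)=\operatorname{tr}\{\operatorname{diag}(\pi_j/r_j)+B\}^{-1},\qquad \pi\in(0,\infty)^q .$$
The operator norm $\|B\|$ is the outcome's signal-to-noise ratio. For Haar scores, $F_j(t)$ is the share of the information about a sample's $j$th score that comes from comparing it with the first $tn$ samples.

## 3 Layered One-Pass Estimation

Fix a small $\eta>0$ and a large integer $L$. Divide the rows into consecutive blocks $X_1,\dots,X_L$ of size $n/L+O(1)$, and put $t_\ell=\ell/L$. For $k<\ell$, choose the rate $R_{k\ell}$ at which block $k$ is held while block $\ell$ is read. The rates are positive multiples of $\eta$ and are nonincreasing in $\ell$. Set $\kappa_{k\ell}=1-4^{-R_{k\ell}}$ for $k<\ell$, and $\kappa_{k\ell}=1$ otherwise.

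### 3.1 Storage Strategy

**Buffer.** The current block is kept at a high fixed precision. We treat it as exact here and account for the error in Supplementary Section A.5.

**Block summary.** When block $k$ is complete, store the projector $\Omega_k$ onto its leading $q$ left singular vectors, and store $\Omega_kX_k$. Write $\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_L)$.

**Layered copy.** Encode $X_k-\Omega_kX_k$ in layers of about $\eta$ bits per entry. Layers of total rate $R$, together with the summary, reproduce $X_k$ plus Gaussian noise of variance $1/(4^R-1)$. The rate is lowered by deleting the last layers. Let $X^{(\ell)}$ consist of the copies held at stage $\ell$ for blocks $k<\ell$, and of the true blocks for $k\ge\ell$.

**Cross-products.** Let $J_m$ project onto the coordinates of blocks $1,\dots,m$. For $m\le\ell$, accumulate
$$K^{\ell m}=(X^{(\ell)}X^\top-pI)J_m\Omega .$$
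This uses $X^\top$ only through the first $m$ summaries. Row blocks $k\le\ell$ are computed at stage $\ell$, and row blocks $k>\ell$ at stage $k$. Since $\Omega$ has rank $Lq$, each $K^{\ell m}$ takes $O(n)$ numbers.

### 3.2 Final Estimator

Let $\Sigma_\ell$ be the diagonal $n\times n$ matrix equal to $1/\kappa_{k\ell}$ on block $k$. At stage $L$, compute the leading $q$ eigenvectors $\tilde H$ of $X^{(L)}X^{(L)\top}-p\Sigma_L$. Let $\hat P^{\ell m}$ project onto the columns of $K^{\ell m}\tilde H$.

**Arbitrary scores.** Take $\hat H=\hat P^{LL}\tilde H$ and $\pi_{kj}=\kappa_{kL}$.

**Haar scores.** Put $f_{j\ell}=F_j(t_\ell)$ and $\pi_{kj}=\sum_\ell\kappa_{k\ell}(f_{j\ell}-f_{j,\ell-1})$. Block $k$ of the $j$th column of $\hat H$ is block $k$ of
$$\frac1{\pi_{kj}}\sum_{\ell=1}^L\kappa_{k\ell}\big(f_{j\ell}\hat P^{\ell\ell}-f_{j,\ell-1}\hat P^{\ell,\ell-1}\big)\tilde He_j, \tag{1}$$
where the term with $f_{j0}=0$ is omitted.

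**Outcome correction.** If $r\|B\|\le\eta\min_{k,j}\pi_{kj}$, output the span of $\hat H$. Otherwise regress $w$ on $\hat H$ to obtain a coefficient $\hat\beta$ and a residual with blocks $\hat\varepsilon_k$. Output the span of the matrix with blocks
$$\hat H_k+\frac{\hat\varepsilon_k\,\hat\beta^\top\Lambda_k}{n\tau^2+\hat\beta^\top\Lambda_k\hat\beta},\qquad \Lambda_k=\operatorname{diag}(r_j/\pi_{kj}). \tag{2}$$

## 4 Theoretical Properties

As $n\to\infty$ we assume the following, for constants $c,C>0$.

- **(C1)** The rank $q$ is fixed, $p/n\to\infty$ and $\log p=o(n)$.
- **(C2)** $d_1\le Cd_q$, and $d_{j+1}\le(1-c)d_j$ for $j<q$.
- **(C3)** $d_q^2/\sqrt{np}\to\infty$ and $d_1^2=O(np)$.

These conditions imply $r\to0$ and leave $\beta^\circ$ and $\tau>0$ unrestricted. Condition (C3) covers signals below the spectral edge $d_q^2\approx p$, and also the fixed matrix signal-to-noise ratios simulated by Das et al. Some statements use one more condition, which holds whenever the outcome's signal-to-noise ratio is bounded.

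- **(C4)** $r\|B\|\to0$.

**Proposition 1 (Unlimited memory).** *Under (C1)–(C3), both $\mathcal R_n(\infty)$ and $\mathcal R_n^{\rm Haar}(\infty)$ equal $\Phi(\mathbf 1)+o(r)$. Under (C4) as well, this is $(1+o(1))r$. It is then attained by the maximizer of SOLAR's rank-$q$ objective, with the true noise variances and any fixed prior variances.*

Under (C4), therefore, SOLAR's accuracy for the score subspace cannot be improved to first order. The next result prices a reduction of its memory.

**Theorem 1 (Arbitrary scores).** *Under (C1)–(C3), for every fixed $b>0$,*
$$\mathcal R_n(b)=\operatorname{tr}\Big\{(1-4^{-b})\operatorname{diag}\Big(\frac{d_j^4}{n(p+d_j^2)}\Big)+\frac{\beta^\circ\beta^{\circ\top}}{n\tau^2}\Big\}^{-1}+o(r).$$
*Under (C4) as well, $\mathcal R_n(b)/r\to1/(1-4^{-b})$.*

The outcome compensates for lost memory in only one direction. By eigenvalue interlacing, the trace is at least $(q-1)\min_jr_j/(1-4^{-b})$. Thus, if $q\ge2$ or (C4) holds, every one-pass algorithm with $o(np)$ bits has worst-case risk of larger order than $r$.

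The hard instances for Theorem 1 have factors that appear late in the stream. Under the Haar prior they are present throughout. Call a measurable function $R(t,s)\ge0$ on $0<t<s\le1$ a *$b$-schedule* if it is nonincreasing in $s$ and
$$\int_0^sR(t,s)\,dt\le b\quad\text{for every } s .$$
Define
$$\pi_j^R(t)=1-\int_t^14^{-R(t,s)}\,dF_j(s),\qquad \Psi_n(b)=\inf_R\int_0^1\Phi\{\pi^R(t)\}\,dt,$$
where the infimum is over $b$-schedules. This is a convex program.

**Theorem 2 (Haar scores).** *Under (C1)–(C3), for every fixed $b>0$,*
$$\mathcal R_n^{\rm Haar}(b)=\Psi_n(b)+o(r).$$

Every one-pass algorithm is thus matched, to first order, by one that only decides how many bits to keep for each sample at each time.

**Corollary 1 (Small memory and a second pass).** *Assume (C1)–(C3) and fix $b>0$.*

*(i) Under (C4), if $b\le1$, then*
$$\Big|\frac{\mathcal R_n^{\rm Haar}(b)}{r}-\frac{\lambda}{2}\ln\frac1b\Big|\le\frac73+o(1),\qquad \lambda=\sum_j\frac{r_j}{r}\,\frac{p}{p+d_j^2}.$$

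*(ii) Under (C4), if $d_q^2/p\to\infty$, then $\mathcal R_n^{\rm Haar}(b)/r\to1$.*

*(iii) With two passes over the rows, $b$ bits per entry suffice for worst-case risk $\Phi(\mathbf 1)+o(r)$.*

Parts (i) and (ii) separate two signal regimes of Das et al. Under their rank-selection condition (A6) we have $d_q^2/p\to\infty$, and Haar scores incur no first-order loss. Their recovery condition (A1) allows $d_q^2\asymp p$. There, $o(np)$ bits lose the rate even for Haar scores.

## 5 The Bounds at Methylation-Array Scale

The cohort analyzed by Das et al. has $n=1051$ and $p=865{,}859$. The table converts budgets to that size and gives the limit in Theorem 1 under (C4). The entries are values of an asymptotic formula, not simulation results.

| Bits per entry | Storage | Optimal risk divided by $r$ |
|---|---|---|
| 32 | 3.64 GB | 1.000 |
| 4 | 455 MB | 1.004 |
| 2 | 228 MB | 1.067 |
| 1 | 114 MB | 1.333 |
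| 1/2 | 57 MB | 2.000 |
| 1/8 | 14 MB | 6.285 |

## 6 Discussion

Under (C1)–(C4), single-precision storage can be cut by a factor of eight at a cost of 0.4% in asymptotic risk. It cannot be cut by an unbounded factor in one pass without losing the worst-case rate.

The lower bounds depend on reading the data sample by sample. Reading it site by site allows the $n\times n$ Gram matrix to be accumulated directly. The upper bounds use exponentially large random codebooks, and we do not show that the same constants are attainable in polynomial time. Correlated noise and the exact risk for budgets $b_n\to0$ also remain open.

## Supplementary Material

## A Technical Preliminaries and Detailed Proofs

### A.1 Preliminaries

Conditions (C1)–(C3) give $r_j\asymp r$, $r\ge c/p$, $n\le d_1^2r$ and
$$r(1+d_1^2/p)\le C(np/d_q^4+n/p)\to0. \tag{3}$$
Call an event *negligible* if its probability is at most $C\exp(-cn\alpha_n^2)$. This is $o(r^2)$, because $n\alpha_n^2/\log p\to\infty$. Since $\mathcal L\le q$, such events do not affect the results.

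The function $\Phi$ is convex and coordinatewise nonincreasing, and
$$\Phi(\pi)\le r/\min_j\pi_j,\qquad \Phi(u\pi)\le\Phi(\pi)/u\quad(0<u\le1). \tag{4}$$
Put $\kappa=1-4^{-b}$. The map $R\mapsto\pi^R$ is concave and nonnegative, and the constant schedule $b$ has $\pi^R_j\ge\kappa$. Hence $\Psi_n(b)\le r/\kappa$. Applying (4) to the schedules $uR$ and $(1-u)R+ub$ gives, for $0<u<1$,
$$\Psi_n(ub)\le\Psi_n(b)/u,\qquad \inf_R\int_0^1\Phi\{\pi^R(t)+u\kappa\mathbf 1\}\,dt\ge(1-u)\Psi_n(b). \tag{5}$$

We use two standard Gaussian bounds (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Let $Z$ be $n\times m$ with i.i.d. centered Gaussian columns whose covariance has bounded norm. With probability at least $1-Ce^{-n}$, we have $\|Z\|\le C\sqrt n$ if $m\le n$, and $\|ZZ^\top-\mathbb EZZ^\top\|\le C\sqrt{nm}$ if $m\ge n$. We also use the theorem of Davis and Kahan (1970): a symmetric perturbation $N$ moves a spectral projector whose eigenvalues are separated from the others by $g$ by $O(\|N\|/g)$.

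### A.2 Reduction to Fisher Information

Let $h\in\mathbb R^{n\times q}$ have independent rows $h_i\sim N(0,\nu_iI)$, where $\sum_i\nu_i=n$ and $\max_i\nu_i=O(1)$. Independently, let $U\in\mathbb R^{p\times q}$ have i.i.d. $N(0,A)$ rows, where $A=\operatorname{diag}(a_j)$ and $a_j=d_j^2/(np)$. Generate
$$X=hU^\top+E,\qquad w=h\beta^\circ/\sqrt n+\varepsilon .$$

**The prior is admissible.** Write $h=QG^{1/2}$ with $G=h^\top h$, and $G^{1/2}U^\top=ODV^\top$ by a singular value decomposition with $O_{jj}\ge0$. The data follow the model with $H=QO$ and $\beta=O^\top G^{1/2}\beta^\circ/\sqrt n$.

For any small constant $c'$, Bernstein's inequality shows that, outside a negligible event, $G/n$ and $A^{-1/2}U^\top UA^{-1/2}/p$ are within $c'\alpha_n$ of $I$. By (C2) and the Weyl and Davis–Kahan inequalities, the parameters then lie in our class. If all $\nu_i=1$, then $Q$ is Haar and independent of $(G,U)$, so $H$ is Haar and independent of $(V,D,\beta)$.

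The Bayes risk therefore bounds the worst-case risk from below, up to $o(r)$. When all $\nu_i=1$, it also bounds the Haar risk.

**The van Trees step.** Let $s_k$ be the gradient in $h_k$ of the log density of $X$ given $h$, with $U$ integrated out. Put
$$\bar s_k=\mathbb E(s_k\mid M_n,h,w,\omega),\qquad \mathcal I_k=\mathbb E(\bar s_k\bar s_k^\top\mid h,w,\omega).$$
Given $\omega$, the score in $h_k$ of the joint density of $(h,w,M_n)$ is
$$T_k=-h_k/\nu_k+\beta^\circ\varepsilon_k/(\sqrt n\tau^2)+\bar s_k .$$
Its three terms are orthogonal, so
$$\mathcal J_k:=\mathbb ET_kT_k^\top=\nu_k^{-1}I+B+\mathbb E\mathcal I_k .$$

Let $\psi_k$ be row $k$ of $(I-\hat P)h$. With the observations fixed, its Jacobian in $h_k$ is $(1-\hat P_{kk})I$. The joint density is smooth in $h$ and has Gaussian decay, so integration by parts gives $\mathbb E\psi_kT_k^\top=-(1-\mathbb E\hat P_{kk})I$. The matrix Cauchy–Schwarz inequality yields
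$$\mathbb E\|\psi_k\|^2\ge(1-\mathbb E\hat P_{kk})^2\operatorname{tr}\mathcal J_k^{-1}.$$

Since $\operatorname{tr}\hat P=q$, at most $\sqrt n$ rows have $\mathbb E\hat P_{kk}>q/\sqrt n$. Also $\sum_k\|\psi_k\|^2\le\|G\|\mathcal L$, and the event $\|G\|>n(1+\alpha_n)$ contributes $o(nr)$ to the expectation of this sum. Consequently
$$\mathbb E\mathcal L\ge\frac{1-o(1)}n\sum_{k\in\mathcal K}\operatorname{tr}\mathcal J_k^{-1}-o(r), \tag{6}$$
where $\mathcal K$ omits at most $\sqrt n$ rows.

### A.3 Information Lost by Forgetting

In the following lemma and its proof, condition on $(h,w,\omega)$. Define
$$G_i=\sum_{k\le i}h_kh_k^\top,\quad \Pi_i=(A^{-1}+G_i)^{-1},\quad \hat U_i=\sum_{k\le i}x_kh_k^\top\Pi_i,\quad Y_i=p(A-\Pi_i).$$
Given $\mathcal F_i=\sigma(x_1,\dots,x_i)$, the rows of $U$ are independent Gaussians with means given by $\hat U_i$ and covariance $\Pi_i$. For $k\le i$, put
$$\xi_{ki}=x_k-\mathbb E(x_k\mid M_i,\hat U_i),\qquad \delta_{ki}=\mathbb E\|\xi_{ki}\|^2/p,\qquad \tilde\delta_{ki}=(1-n^{-1})\delta_{ki}+n^{-1}.$$

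**Lemma 1.** *Every one-pass algorithm with $b$ bits per entry satisfies:*

*(a) $0\le\delta_{kk}\le\dots\le\delta_{kn}\le1$;*

*(b) $\prod_{k\le i}\tilde\delta_{ki}\ge n^{-q}4^{-bn}$;*

*(c) $\displaystyle\mathcal I_k\preceq Y_n+p\,\Pi_nh_kh_k^\top\Pi_n-\sum_{i=k}^{n-1}\delta_{ki}(Y_{i+1}-Y_i)$.*

*Proof.* Let $\mathcal H_i=\sigma(M_i,\hat U_i,x_{i+1},\dots,x_n)$. The future rows are conditionally independent of $\mathcal F_i$ given $\hat U_i$. Therefore
$$\mathbb E(\xi_{ki}\mid\mathcal H_i)=0. \tag{7}$$
All later states $M_{i'}$ and all later $\hat U_{i'}$ are $\mathcal H_i$-measurable. This proves the monotonicity in (a).

Let $X_{1:i}$ and $h_{1:i}$ denote the first $i$ rows. Let $Q_\perp$ be an orthonormal basis of the orthogonal complement of the columns of $h_{1:i}$. It has at least $i-q$ columns. The matrix $Z=Q_\perp^\top X_{1:i}$ is standard Gaussian and independent of $\hat U_i$, while $X_{1:i}-Q_\perp Z$ is a function of $\hat U_i$. Put $\hat Z=\mathbb E(Z\mid M_i,\hat U_i)$ and
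$$\Upsilon=p^{-1}\mathbb E(Z-\hat Z)(Z-\hat Z)^\top\preceq I .$$
Then $\delta_{ki}=(Q_\perp\Upsilon Q_\perp^\top)_{kk}\le1$, which completes (a).

Subadditivity of entropy over columns, the Gaussian maximum-entropy bound and concavity of $\log\det$ give
$$bnp\ge I(Z;M_i\mid\hat U_i)=I(Z;M_i,\hat U_i)\ge-\tfrac p2\log_2\det\Upsilon .$$
The matrix $(1-n^{-1})Q_\perp\Upsilon Q_\perp^\top+n^{-1}I$ has determinant at least $n^{-q}\det\Upsilon$. Hadamard's inequality gives (b).

For (c), Fisher's identity gives $s_k=\mathbb E\{U^\top(x_k-Uh_k)\mid X\}$. Hence, for $i\ge k$,
$$s^{(i)}:=\mathbb E(s_k\mid\mathcal F_i)=\hat U_i^\top x_k-(\hat U_i^\top\hat U_i+p\Pi_i)h_k .$$
Define $z_i=(\hat U_{i+1}-\hat U_i)^\top\xi_{ki}$ and $z=\sum_{i=k}^{n-1}z_i$. The increment $\hat U_{i+1}-\hat U_i$ is independent of $\mathcal F_i$ and has i.i.d. $N(0,\Pi_i-\Pi_{i+1})$ rows. Thus the $z_i$ are martingale differences, and
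$$\mathbb Ezz^\top=\sum_{i=k}^{n-1}\delta_{ki}(Y_{i+1}-Y_i).$$

The increment is also $\mathcal H_i$-measurable, so (7) gives $\mathbb E(z_i\mid\mathcal H_i)=0$. This has two consequences.

- The state $M_n$ is $\mathcal H_i$-measurable, so $\mathbb E(z\mid M_n)=0$.
- The vector $s^{(i+1)}-s^{(i)}-z_i$ is $\mathcal H_i$-measurable, so $\mathbb Ez_is_k^\top=\mathbb Ez_i(s^{(i+1)}-s^{(i)})^\top=\mathbb Ez_iz_i^\top$.

It follows that $\bar s_k=\mathbb E(s_k-z\mid M_n)$, and that
$$\mathcal I_k\preceq\mathbb E(s_k-z)(s_k-z)^\top=\mathbb Es_ks_k^\top-\mathbb Ezz^\top .$$

Finally, the columns of $X$ are i.i.d. $N(0,S)$ with $S=I+hAh^\top$. Woodbury's identity gives $S^{-1}hA=h\Pi_n$ and $Ah^\top S^{-1}hA=A-\Pi_n$. The Gaussian information formula therefore reads
$$\mathbb Es_ks_k^\top=(S^{-1})_{kk}Y_n+p\,\Pi_nh_kh_k^\top\Pi_n . \tag{8}$$
Since $(S^{-1})_{kk}\le1$, part (c) follows. ∎

We need two estimates for the terms in (c). Replacing $G_i$ by $iI$ turns $Y_i$ into $\bar Y_i=\operatorname{diag}\{F_j(i/n)/r_j\}$. The resolvent identity gives
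$$\|Y_i-\bar Y_i\|\le\frac{pa_1^2}{1+ia_1}\|G_i-iI\|\le\frac{\|G_i-iI\|}{i\,r_1}. \tag{9}$$
In particular, $\mathbb E\|Y_n-\bar Y_n\|=o(1/r)$. Next,
$$p\sum_k\Pi_nh_kh_k^\top\Pi_n=p(\Pi_n-\Pi_nA^{-1}\Pi_n)\preceq Y_n,$$
because the difference is $p(A-\Pi_n)A^{-1}(A-\Pi_n)$. If a fixed fraction of the rows share the variance $\nu_k$, exchangeability gives
$$\mathbb E\,p\|\Pi_nh_k\|^2=O\{1/(nr)\}. \tag{10}$$

### A.4 Lower Bounds in Proposition 1 and Theorems 1 and 2

All estimates below are uniform over algorithms.

**Proposition 1.** Take $\nu_i=1$ and replace $M_n$ by $X$. By (8)–(10), $\mathcal J_k\preceq\operatorname{diag}\{(1+o(1))/r_j\}+B$. Now (6) and (4) give the bound $\Phi(\mathbf 1)-o(r)$ for the Haar risk, and hence for the worst-case risk.

**Theorem 1.** Fix $\theta,u\in(0,1)$ and put $n_0=\lfloor(1-\theta)n\rfloor$. For $i\le n_0$ take
$$\nu_i=\nu:=\{r/(1+d_1^2/p)\}^{1/2}.$$
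Give the remaining rows a common variance, chosen so that $\sum_i\nu_i=n$. By (3), $1/\nu=o(1/r)$. Since $A-\Pi_{n_0}\preceq AG_{n_0}A$, we also have
$$\|\mathbb EY_{n_0}\|\le pn\nu a_1^2=\nu(1+d_1^2/p)/r_1=o(1/r).$$
For $k\le n_0$, Lemma 1(a,c) gives
$$\mathcal I_k\preceq(1-\delta_{kn_0})Y_n+Y_{n_0}+p\,\Pi_nh_kh_k^\top\Pi_n .$$
Using (9) and (10), for large $n$,
$$\operatorname{tr}\mathcal J_k^{-1}\ge\Phi\{(1-\mathbb E\tilde\delta_{kn_0}+u)\mathbf 1\}.$$
The right side is at most $r/u$, so the rows omitted in (6) cost $o(r)$. Lemma 1(b) and the arithmetic–geometric mean inequality give
$$n_0^{-1}\sum_{k\le n_0}\tilde\delta_{kn_0}\ge4^{-b/(1-\theta)}-o(1).$$
By convexity and monotonicity of $\Phi$,
$$\mathcal R_n(b)\ge(1-\theta)\,\Phi\{(1-4^{-b/(1-\theta)}+2u)\mathbf 1\}-o(r).$$
Let $\theta,u\to0$ and use (4).

**Theorem 2.** Take $\nu_i=1$ and consider rows $k\ge n^{3/4}$. Doob's inequality gives $\mathbb E\max_i\|G_i-iI\|=O(\sqrt n)$. By (9),
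$$\mathbb E\max_{i\ge n^{3/4}}\|Y_i-\bar Y_i\|=o(1/r).$$
The sequence $\delta_{ki}$ is monotone in $i$ and lies in $[0,1]$. Summation by parts therefore lets us replace each $Y_i$ by $\bar Y_i$ in Lemma 1(c), with expected error $o(1/r)$. Thus
$$\mathcal J_k\preceq B+\operatorname{diag}\Big[\frac1{r_j}\Big\{1-\sum_{i=k}^{n-1}\mathbb E\delta_{ki}\,\big(F_j(\tfrac{i+1}n)-F_j(\tfrac in)\big)+o(1)\Big\}\Big]. \tag{11}$$

Put $b_n=b+q\log_2n/(2n)$ and define
$$R(t,s)=\frac b{2b_n}\log_2\frac1{\mathbb E\tilde\delta_{\lceil nt\rceil,\lceil ns\rceil}} .$$
By Lemma 1(a,b) and Jensen's inequality, $R$ is a $b$-schedule. Moreover, $4^{-R(t,s)}=\mathbb E\delta_{\lceil nt\rceil,\lceil ns\rceil}+o(1)$ uniformly.

Each $F_j$ is concave with $F_j(0)=0$ and $F_j(1)=1$, so $F_j'(t)\le1/t$. Shifting the time index by one in the sum in (11) therefore changes it by $O(1/k)$, again by monotonicity of $\delta_{ki}$. Hence the expression in braces equals $\pi_j^R(t)+o(1)$ whenever $\lceil nt\rceil=k$.

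For fixed $u\in(0,1)$ and large $n$, we obtain $\operatorname{tr}\mathcal J_k^{-1}\ge\Phi\{\pi^R(t)+u\kappa\mathbf 1\}$. The right side is at most $r/(u\kappa)$, so the $O(n^{3/4})$ omitted rows cost $o(r)$. Equations (6) and (5) give $\mathcal R_n^{\rm Haar}(b)\ge(1-u)\Psi_n(b)-o(r)$. Let $u\to0$. ∎

### A.5 Realizing the Storage Strategy

**Lemma 2.** *Fix $\gamma>0$, let $N$ be large, and let $\Delta,v>0$. Using the seed, a vector $y\in\mathbb R^N$ with $\|y\|^2\le N\Delta$ can be encoded in $N\{\frac12\log_2(1+\Delta/v)+\gamma\}$ bits so that the decoded vector is within $e^{-c(\gamma)N}$ in total variation of the Gaussian law with mean $y$ and covariance $vI$.*

*Proof.* Let $\mu$ be that law, and let $\mu_0$ be the centered Gaussian law with covariance $(\Delta+v)I$. At $y+\sqrt v\,g$, with $g$ standard Gaussian,
$$\ln\frac{d\mu}{d\mu_0}=\frac N2\ln\Big(1+\frac\Delta v\Big)+\frac{\|y\|^2+2\sqrt v\langle y,g\rangle-\Delta\|g\|^2}{2(\Delta+v)} .$$
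The last term is at most $\frac12|N-\|g\|^2|+\frac12\sqrt N|g_0|$ for a standard normal $g_0$. So the log ratio exceeds $T=\frac N2\ln(1+\Delta/v)+\gamma N/4$ with exponentially small probability.

Use the seed to draw $\lceil Ne^T\rceil$ candidates from $\mu_0$. Accept each with probability $\min(1,e^{-T}d\mu/d\mu_0)$, and store the first accepted index. The accepted vector has density proportional to $\min(d\mu,e^Td\mu_0)$, which is exponentially close to $\mu$. The probability of no acceptance is at most $e^{-N/2}$. ∎

Each use of Lemma 2 takes a fresh part of the seed. There are $O(n)$ uses, each with $N\ge p$. Outside a negligible event, we may therefore couple all decoded vectors with their exact Gaussian counterparts. If the memory limit would be exceeded, the algorithm stops and returns a fixed projector.

**Buffer.** Encode $x_i$ with $v=\eta$, $\gamma=1$ and $\Delta_i=\lceil\|x_i\|^2/p\rceil$, and record $\Delta_i$. By (C3), $\sum_i\Delta_i\le Cn$ outside a negligible event. By concavity of the logarithm, one block takes at most $C_\eta np(\log L)/L$ bits. Choose $L$ so that this is at most $\eta np$.

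Dividing the decoded rows by $\sqrt{1+\eta}$ gives our model with $d_j^2$ replaced by $d_j^2/(1+\eta)$. This multiplies $r_j$ by at most $(1+\eta)^2$. It multiplies $F_j$ and $F_j'$, and hence $\pi_j^R$, by at least $(1+\eta)^{-1}$. The target risks grow by at most a factor $(1+\eta)^3$. From now on $X$ and the nominal values refer to this new model.

**Summaries and cross-products.** These comprise $O(p)$ real numbers, bounded by a power of $p$ outside a negligible event. Round them to $O(\log p)$ bits each, so that every $K^{\ell m}$ is accurate to $o(1)$ in operator norm. This takes $O(p\log p)=o(np)$ bits. The analysis below tolerates errors $o(d_1^2\sqrt r)$ in $K^{\ell m}$, so we omit the rounding from the notation.

**Layers.** Let $y\in\mathbb R^N$ be the block $X_k$ minus its stored summary, where $N$ is the number of entries. By the Eckart–Young theorem, $\|y\|\le\|E_k\|_F+o(1)$. Thus $\|y\|^2\le(1+\eta)N$ outside a negligible event.

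Put $\rho_u=4^{u\eta}-1$ for $u=0,1,\dots$. We arrange that the first $u$ layers decode to $y_u=\rho_uy+W(\rho_u)$, where $W$ is an independent standard Brownian motion in $\mathbb R^N$. Suppose this holds for $u$. The vector
$$y-\frac{y_u}{1+\rho_u}=\frac{y-W(\rho_u)}{1+\rho_u}$$
has squared norm at most $(1+2\eta)N/(1+\rho_u)$ outside a negligible event. Encode it by Lemma 2 with $v=1/(\rho_{u+1}-\rho_u)$ and $\gamma=\eta^2$. Adding $y_u/(1+\rho_u)$ to the decoded vector and dividing by $v$ gives the required increment $y_{u+1}-y_u$. The cost per entry is at most
$$\tfrac12\log_2\{1+(1+2\eta)(4^\eta-1)\}+\eta^2\le(1+3\eta)\eta .$$

The copy at rate $u\eta$ is therefore $X_k+W(\rho_u)/\rho_u$. Write $X^{(\ell)}=HDV^\top+E^{(\ell)}$. The Brownian covariance shows that, for a single column,
$$\operatorname{Cov}(E^{(\ell)}_{\cdot1},E^{(\ell')}_{\cdot1})=\Sigma_{\min(\ell,\ell')},\qquad \operatorname{Cov}(E^{(\ell)}_{\cdot1},E_{\cdot1})=I. \tag{12}$$
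Different columns are independent. If $L^{-1}\sum_{k<\ell}R_{k\ell}\le b+\eta$ for every $\ell$, the total memory is at most
$$\{(1+3\eta)(b+\eta)+2\eta\}\,np. \tag{13}$$

### A.6 Risk of the Layered Estimator

Keep $\eta$ and $L$ fixed, and the rates bounded. Constants may depend on these choices. Condition on $H$. In the Haar case, discard the negligible event that $\|H^\top J_mH-t_mI\|>\alpha_n$ for some $m$. Put $\Gamma=HD^2H^\top$.

By the Gaussian bounds of Section A.1, outside a negligible event $\|\varepsilon\|\le2\sqrt n\tau$, and each of the matrices
$$E^{(\ell)}X^\top-pI,\qquad N_\ell:=X^{(\ell)}X^\top-pI-\Gamma,\qquad X^{(L)}X^{(L)\top}-p\Sigma_L-\Gamma$$
has norm at most $C(\sqrt{np}+d_1\sqrt n)\le Cd_1^2\sqrt r$. We work on this good event. The symbol $o_2(\sqrt r)$ denotes a remainder that is $O(\sqrt r)$ on the event and whose mean square, restricted to the event, is $o(r)$.

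**Pilot estimates.** By (C2) and Davis–Kahan, $\tilde H=H+O(\sqrt r)$ after changing column signs. Such changes do not affect the output.

Note that $X^{(1)}=X$. The matrix $X_kX_k^\top-pI$ is within $\|N_1\|$ of the rank-$q$ matrix $H_kD^2H_k^\top$, so its $(q+1)$th eigenvalue is at most $\|N_1\|$. Hence $\|(I-\Omega_k)H_kD\|^2\le2\|N_1\|$. Therefore
$$\Omega\tilde H=H+o(1).$$

**Lemma 3.** *Suppose $\|N\|=O(d_1^2\sqrt r)$ and $D'=D^2+o(d_1^2)$. Suppose $Z=Z_0+o(1)$, where $\|Z_0\|\le1$ and $H^\top Z_0=tI+o(1)$ for a fixed $t>0$. Then the projector onto the columns of $(HD'H^\top+N)Z$ is*
$$P+\Delta H^\top+H\Delta^\top+o(\sqrt r),\qquad \Delta=t^{-1}(I-P)NZ_0D^{-2}.$$

*Proof.* The matrix equals $HT+(I-P)NZ$ with $T=tD^2+o(d_1^2)$. Multiplying by $T^{-1}$ on the right gives $H+\Delta'$, where $H^\top\Delta'=0$ and $\Delta'=\Delta+o(\sqrt r)$. Expand $(H+\Delta')(I+\Delta'^\top\Delta')^{-1}(H+\Delta')^\top$. ∎

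Apply Lemma 3 with $N=N_\ell$, $Z=J_m\Omega\tilde H$ and $Z_0=J_mH$. This is valid for all $m$ in the Haar case, and for $m=L$ whatever $H$ is. We obtain
$$\hat P^{\ell m}\tilde H=P\tilde H+t_m^{-1}(I-P)(E^{(\ell)}X^\top-pI)J_mHD^{-2}+o(\sqrt r). \tag{14}$$

**Second moments.** For a deterministic vector $\phi$, let $\zeta_\ell(\phi)=(E^{(\ell)}X^\top-pI)\phi$. By (12) and the Gaussian fourth-moment formula,
$$\mathbb E\,\zeta_\ell(\phi)\zeta_{\ell'}(\phi')^\top=\{\phi^\top(\Gamma+pI)\phi'\}\,\Sigma_{\min(\ell,\ell')}+p\,\phi'\phi^\top . \tag{15}$$
For bounded $\phi,\phi'$, this matrix has norm $O(d_1^4r/n)$. Since $P$ has rank $q$, we may drop $I-P$ from (14) at cost $o_2(\sqrt r)$. The weights in (1) are bounded and sum to one. In both cases, therefore,
$$\hat H=P\tilde H+\Xi+o_2(\sqrt r),$$
where $\Xi$ is independent of $\varepsilon$ and $P\Xi=o_2(\sqrt r)$. We claim that its blocks satisfy
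$$\mathbb E\,\Xi_k^\top\Xi_k=\Lambda_k/L+o(r). \tag{16}$$

For arbitrary scores, $\Xi e_j=\zeta_L(He_j)/D_{jj}^2$, and (16) follows directly from (15).

For Haar scores, put $\chi_{jm}=f_{jm}J_mHe_j/t_m$ and $\chi_{j0}=0$. Block $k$ of $\Xi e_j$ is block $k$ of
$$\frac1{\pi_{kj}D_{jj}^2}\sum_\ell\kappa_{k\ell}\,\zeta_\ell(\chi_{j\ell}-\chi_{j,\ell-1}).$$
Since $d_j^2+p/t=(p+d_j^2)/F_j(t)$,
$$\chi_{jm}^\top(\Gamma+pI)\chi_{j'm'}=\mathbf 1_{\{j=j'\}}(p+d_j^2)f_{j,\min(m,m')}+o(p+d_1^2).$$
The increments of $\chi_{j\ell}$ are thus asymptotically orthogonal for this inner product. By (15), the off-diagonal entries in (16) are $o(r)$. The $j$th diagonal entry is
$$\frac nL\cdot\frac{p+d_j^2}{\pi_{kj}^2d_j^4}\sum_\ell\kappa_{k\ell}(f_{j\ell}-f_{j,\ell-1})+o(r)=\frac{r_j}{L\pi_{kj}}+o(r).$$
This proves (16).

**Outcome correction.** If the correction is skipped, then $B\preceq\eta\Lambda_k^{-1}$. Hence $\operatorname{tr}\Lambda_k\le(1+\eta)\Phi(\pi_{k\cdot})$, and we set $\Xi'=\Xi$.

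Otherwise $\sqrt n\tau=O(\sqrt r\|\beta\|)$, so $\hat\beta=\beta+O(\sqrt r\|\beta\|)$. Write $P\tilde H=HT$, where $T=I+O(\sqrt r)$. Then
$$w=\hat HT^{-1}\beta+\varepsilon-\Xi\beta+\|\beta\|\,o_2(\sqrt r).$$
The projector onto the columns of $\hat H$ is $P+o(1)$, and $P(\varepsilon-\Xi\beta)=\|\beta\|\,o_2(\sqrt r)$. The regression residual is therefore $\varepsilon-\Xi\beta+\|\beta\|\,o_2(\sqrt r)$.

Put $g_k=\Lambda_k\beta/(n\tau^2+\beta^\top\Lambda_k\beta)$. Since $\Lambda_k\asymp rI$, we have $\|g_k\|=O(1/\|\beta\|)$, and replacing $\beta$ by $\hat\beta$ changes $g_k$ by $o(1/\|\beta\|)$. So (2) equals $HT+\Xi'+o_2(\sqrt r)$, with
$$\Xi'_k=\Xi_k+(\varepsilon_k-\Xi_k\beta)g_k^\top .$$
By (16), independence and the Sherman–Morrison formula,
$$\mathbb E\|\Xi'_k\|_F^2=\frac1L\operatorname{tr}\Big\{\Lambda_k-\frac{\Lambda_k\beta\beta^\top\Lambda_k}{n\tau^2+\beta^\top\Lambda_k\beta}\Big\}+o(r)=\frac{\Phi(\pi_{k\cdot})}L+o(r).$$

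In either case, $I-\hat P$ annihilates $HT+\Xi'+o_2(\sqrt r)$. Thus $\mathcal L^{1/2}\le(1+o(1))\|\Xi'\|_F+o_2(\sqrt r)$. Uniformly over the parameter class,
$$\mathbb E\mathcal L\le\frac{1+\eta}L\sum_{k=1}^L\Phi(\pi_{k\cdot})+o(r). \tag{17}$$

### A.7 Upper Bounds in Theorems 1 and 2 and Proposition 1

**Theorem 1.** Take every $R_{k\ell}$ to be the smallest multiple of $\eta$ above $b$. Then $\pi_{kj}\ge\kappa$. Including the buffer noise, (17) gives risk at most $(1+\eta)^4\Phi(\kappa\mathbf 1)+o(r)$ with memory (13). Apply this with a budget slightly below $b$ and with $\eta$ small enough for the memory to fit. By (4), $\mathcal R_n(b)\le\Phi(\kappa\mathbf 1)+o(r)$. Under (C4), $\Phi(\kappa\mathbf 1)=(1+o(1))r/\kappa$. ∎

**Theorem 2.** Choose a $b$-schedule $R$ whose value is within $\eta r$ of $\Psi_n(b)$. Let $R_{k\ell}$ be the smallest multiple of $\eta$ above
$$L\int_{t_{k-1}}^{t_k}R(t,t_{\ell-1})\,dt .$$
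These rates are nonincreasing in $\ell$, are at most $Lb+\eta$, and satisfy the condition for (13). Monotonicity of $R$ and convexity of $x\mapsto4^{-x}$ give
$$\pi_{kj}=1-\sum_{\ell>k}4^{-R_{k\ell}}(f_{j\ell}-f_{j,\ell-1})\ge L\int_{t_{k-1}}^{t_k}\pi_j^R(t)\,dt .$$
By convexity of $\Phi$ and (17), the risk is at most $(1+\eta)^4\{\Psi_n(b)+\eta r\}+o(r)$. Decrease the budget slightly, take $\eta$ small, and use (5). ∎

**Proposition 1.** Letting $b$ grow in Theorem 1 gives the upper bound $\Phi(\mathbf 1)+o(r)$. It remains to analyze SOLAR. With prior variances $\rho^2$ and $g^2$, it minimizes
$$\|X-HDV^\top\|_F^2+\tau^{-2}\|w-H\beta\|^2+\rho^{-2}\|D\|_F^2+g^{-2}\|\beta\|^2 .$$
For a fixed column space of $H$, this is a pair of ridge regressions. Solving them shows that SOLAR's projector is the leading rank-$q$ eigenprojector of $XX^\top+\mu\,ww^\top$, where
$$\mu=\frac{(1+\rho^2)g^2}{\rho^2\tau^2(g^2+\tau^2)}\le\frac C{\tau^2}.$$
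Under (C4), $\mu\|\beta\|^2=o(n/r)=o(d_1^2)$. On the good event,
$$\mu\|ww^\top-H\beta\beta^\top H^\top\|\le Cn(1+\|B\|^{1/2})=o(d_1^2\sqrt r).$$
By Davis–Kahan, the eigenspace has an orthonormal basis $Z=H+o(1)$. It is also the span of $(XX^\top+\mu ww^\top-pI)Z$. Apply Lemma 3 with $D'=D^2+\mu\beta\beta^\top$, and then (15) with $\Sigma_1=I$. This gives $\mathbb E\mathcal L\le(1+o(1))r$. ∎

### A.8 Proof of Corollary 1

Under (C4), $B\preceq o(1)\operatorname{diag}(1/r_j)$. By (5), setting $B=0$ changes $\Psi_n(b)$ by $o(r)$. We may therefore take $\Phi(\pi)=\sum_jr_j/\pi_j$ in (i) and (ii). With $\lambda_j=p/(p+d_j^2)$,
$$1/F_j(t)=1-\lambda_j+\lambda_j/t,\qquad F_j(t)\ge t .$$

(i) Put $u=\sqrt b$. For the upper bound, use the schedule $R(t,s)=u\mathbf 1_{\{t\le u\}}$. It has $\pi_j^R(t)\ge1-4^{-u}\ge3u/4$ for $t\le u$, and $\pi_j^R=F_j$ elsewhere. Hence
$$\int_0^1\frac{dt}{\pi_j^R(t)}\le\frac43+1+\lambda_j\ln\frac1u .$$
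For the lower bound, take any $b$-schedule and write $\pi_j^R=F_j+v_j$, where $v_j\ge0$. The inequality $1-4^{-x}\le x\ln4$ and Fubini's theorem give $\int_0^1v_j\le b\ln4$. Since $1/\pi_j^R\ge1/F_j-v_j/F_j^2$,
$$\int_u^1\frac{dt}{\pi_j^R(t)}\ge\lambda_j\ln\frac1u-\frac{b\ln4}{u^2}=\lambda_j\ln\frac1u-\ln4 .$$
Average these bounds with weights $r_j/r$ and apply Theorem 2.

(ii) The constant schedule gives $1/\pi_j^R(t)\le\min(1/\kappa,\,1+\lambda_j/t)$. Its integral tends to one as $\lambda_j\to0$. Every schedule has $\pi_j^R\le1$, which gives the reverse inequality.

(iii) In the first pass, run the algorithm with all rates equal to $\eta$, and keep $\Omega$, $\Omega X$ and $\tilde H$. This takes $O(\eta)np$ bits. In the second pass, regenerate the buffered rows from the same seed and compute $(XX^\top-pI)\Omega$ row by row. Use this matrix in place of $K^{LL}$, with all $\pi_{kj}=1$. The argument of Section A.6 applies with $\Sigma_1=I$ and gives risk at most $(1+\eta)^4\Phi(\mathbf 1)+o(r)$. Let $\eta\to0$. ∎
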